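\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[text={6.5in,9.0in},centering]{geometry}
\usepackage{hyperref}

\newtheorem{result}{Result}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\ba}{\mathsf{a}}
\newcommand{\bb}{\mathsf{b}}
\newcommand{\bc}{\mathsf{c}}
\newcommand{\bp}{\mathsf{p}}
\newcommand{\inapp}{\noindent{\it Proof}: In the Appendix.\medskip}

\title{Reaching Approximate Equilibria Can Take Exponential Time in Congestion Games with Latency Costs $e^{x^\gamma}$, $\gamma>1/2$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study unweighted congestion games in which the latency of every resource is a positive multiple of one non-decreasing function $l$ of its congestion. A state is an $\alpha$-equilibrium if no player can lower its cost by a factor greater than $\alpha$. When $l$ is a polynomial with non-negative coefficients, an $O(1)$-equilibrium can be reached by polynomially many selfish moves. For superpolynomial $l$ the price of anarchy is known to be unbounded in broad classes, but published work does not determine whether the players can come close to an equilibrium quickly.

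We show that for $l(x)=e^{x^\gamma}$ they always can if and only if $\gamma\le 1/2$. The main result is the lower bound. Fix any $l$ whose relative increments $l(x+1)/l(x)-1$ are $\omega(\log x/\sqrt x)$. Then for \emph{every} constant $\alpha$ there are $n$-player asymmetric games and starting states from which \emph{every} sequence of improving moves needs $2^{\Omega(n)}$ steps to reach an $\alpha$-equilibrium, and finding a reachable $\alpha$-equilibrium is PSPACE-hard. This holds even when one player changes a latency by only a factor $1+o(1)$. For $l(x)=e^{x^\gamma}$ with $\gamma>1/2$, and with superpolynomially many resources, even the factor $\alpha=\exp(n^{\Omega(1)})$ can require $2^{\sqrt n}$ moves. The growth condition is optimal up to its logarithm: with relative increments $O(1/\sqrt x)$, suitably ordered best responses reach an $O(1)$-equilibrium in polynomially many steps.
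\end{abstract}

\section{Introduction}

In a congestion game each player selects a set of resources from a list of permitted sets. A resource charges each of its users a latency that grows with their number, and a player pays the sum of the latencies of its resources. The model describes routing, where the sets are paths, and job allocation, where they are groups of machines. Rosenthal \cite{Ros73} proved that players of equal weight who keep making improving moves must arrive at a pure Nash equilibrium. This convergence is a principal reason to judge such a system by its equilibria, as the price of anarchy does.

Kannan, Busch and Spirakis \cite{KBS13} asked what remains of the theory when latencies grow faster than polynomials. They considered functions of at least exponential growth, and the much slower functions $e^{\log^{1+\epsilon}x}$, and found the price of anarchy unbounded for both. They closed by asking whether some form of approximation restores good behaviour. We take up their classification by growth rate for the question that comes before the price of anarchy: for which latency functions can selfish players get even approximately to an equilibrium in a reasonable number of moves?

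Exact equilibria are PLS-complete to compute and can be exponentially many moves away, already for linear latencies \cite{FPT04,ARV08}. Chien and Sinclair \cite{CS11} proved fast convergence to $(1+\epsilon)$-equilibria in symmetric games with \emph{bounded jumps}, where one more user raises a latency by at most a constant factor. For asymmetric games with polynomial latencies of fixed degree and non-negative coefficients, Caragiannis, Fanelli, Gravin and Skopalik \cite{CFGS11} found polynomially long best-response sequences that end in $O(1)$-equilibria. Their method was extended to weighted games \cite{CFGS15} and to other latencies \cite{FGS14,SR20}. The bound in \cite{SR20} is polynomial in $l(n)/l(1)$, and so is not polynomial for the functions of \cite{KBS13}.

The closest lower bound is due to Skopalik and V\"ocking \cite{SV08}. With unrestricted latencies, they proved that finding an $\alpha$-equilibrium is PLS-complete and that finding a reachable one is PSPACE-complete. They also gave bounded-jump games in which every sequence of factor-$\alpha$ improvements to an $\alpha$-equilibrium is exponentially long. In these constructions the latencies are chosen after $\alpha$ and become steeper as $\alpha$ grows. They leave open the possibility that a fixed function such as $2^x$ admits fast convergence for a large enough constant $\alpha$, as every fixed polynomial with non-negative coefficients does. We rule this out for $2^x$ and for far slower functions.

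\section{Contributions: Latency Growth and Convergence Time}

Throughout, $l$ is a positive non-decreasing function on the positive integers. Let $\cG(l)$ be the class of unweighted congestion games whose latencies have the form $a_r l(x)$ with $a_r>0$.

\begin{definition}
The function $l$ is \emph{fast} if there are a constant $\alpha$ and a polynomial $P$ such that, from every state of every $n$-player game in $\cG(l)$, some sequence of at most $P(n)$ improving moves ends in an $\alpha$-equilibrium.
\end{definition}

\begin{definition}
The function $l$ is \emph{slow} if for every $\alpha\ge1$ there is $c>0$ such that, for arbitrarily large $n$, some $n$-player game in $\cG(l)$ has a state from which every sequence of improving moves that ends in an $\alpha$-equilibrium has length at least $2^{cn}$.
\end{definition}

Both definitions allow a scheduler with unlimited computing power to order the moves, and allow it to use improvements of any size. Our main result assumes only that $l$ grows steadily on one interval.

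\begin{result}\label{res:main}
There is an absolute constant $K$ with the following property. Let $\alpha\ge1$, $0<\theta\le1$ and $\beta=\theta^{-1}\ln(2\alpha/\theta)$. Suppose that, for some integer $X\ge1$,
\begin{equation}\label{eq:steep}
l(x+1)\ge(1+\theta)\,l(x)\qquad\text{for all integers }x\in[X,\,X+K\beta^2].
\end{equation}
\begin{enumerate}
\item For every integer $h\ge1$, some game in $\cG(l)$ has a state from which every sequence of improving moves to an $\alpha$-equilibrium has length at least $2^h$. The game has at most $X+Kh\beta^3$ players, at most $h2^{K\beta^2}$ resources, and at most two strategies per player.
\item For fixed $l$ and $\alpha$ the following problem is PSPACE-hard: given a game in $\cG(l)$ with rational coefficients and a state, find an $\alpha$-equilibrium reachable from that state by improving moves.
\end{enumerate}
\end{result}

Write $\delta_l(x)=l(x+1)/l(x)-1$. We distinguish two classes of functions.
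\begin{itemize}
\item $\cL_{\rm steep}=\{l:\ \delta_l(x)\sqrt x/\ln x\to\infty\}$. It contains $e^{x^\gamma}$ for $\gamma>1/2$, and the class $\cL_1$ of \cite{KBS13}, which includes $2^x$ and $x^x$.
\item $\cL_{\rm mild}=\{l:\ \delta_l(x)=O(1/\sqrt x)\}$. It contains $e^{x^\gamma}$ for $0<\gamma\le1/2$, polynomials with non-negative coefficients, and the class $\cL_2$ of \cite{KBS13}, which consists of the multiples of $e^{\log^{1+\epsilon}x}$.
\end{itemize}

\begin{result}\label{res:classes}
Every function in $\cL_{\rm steep}$ is slow, and every function in $\cL_{\rm mild}$ is fast. In particular, $e^{x^\gamma}$ is fast for $0<\gamma\le1/2$ and slow for $\gamma>1/2$.
\end{result}

Thus the two superpolynomial families of \cite{KBS13}, which both have unbounded price of anarchy, lie on opposite sides of the boundary for convergence. The statement about $\cL_{\rm mild}$ adapts the method of \cite{CFGS11,CFGS15}. It is included to show that Result~\ref{res:main} is nearly tight.

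\medskip
{\it Where the square root comes from}: Long improvement sequences are usually built from players whose costs lie on geometrically separated scales \cite{SY91,ARV08,SV08}. Cheap players must be able to hold expensive ones back and later release them. In \cite{SV08} one player does this through a large latency jump. We have no large jumps, so we use a chain of $M$ teams in which neighbouring teams share resources.

A player who would leave a resource of congestion $z+1$ gains nothing by joining an equal resource of congestion $z$. So congestions $z,z+1,\dots,z+M$ along the chain are in balance, and a cost of order $l(z)$ at one end holds back a cost of order $l(z+M)$ at the other. Releasing the cheap end makes the shared resources so cheap that the whole chain is forced to move. The chain has a total slack of order $M^2$ players, so teams and congestions must exceed $M^2$. The available amplification is therefore about $l(x+\sqrt x)/l(x)$. The scale $\sqrt x$ is also implicit, through Poisson fluctuations, in the inapproximability factor for social cost of Paccagnan and Gairing \cite{PG21}.

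\medskip
{\it Remark}: The hardness statement concerns \emph{reachable} equilibria. We do not prove that finding an arbitrary $\alpha$-equilibrium is hard. A factor $\log x$ also remains between the two classes.

\section{Game Formulation}

An unweighted congestion game $G=(\Pi,R,(\mathcal S_\pi)_{\pi\in\Pi},(l_r)_{r\in R})$ consists of:
\begin{itemize}
\item a set $\Pi$ of $n$ players and a finite set $R$ of resources;
\item for each player $\pi$, a family $\mathcal S_\pi$ of non-empty subsets of $R$, its strategies;
\item for each resource $r$, a positive non-decreasing latency function $l_r$.
\end{itemize}
A \emph{state} $S$ assigns a strategy $S_\pi$ to each player. The \emph{congestion} $C_r(S)$ is the number of players using $r$, and the \emph{player cost} is $pc_\pi(S)=\sum_{r\in S_\pi}l_r(C_r(S))$. Let $br_\pi(S)=\min_{s\in\mathcal S_\pi}pc_\pi(s,S_{-\pi})$ be the cost of a best response.

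An \emph{improving move} is a change of strategy by one player that strictly lowers its cost. The state $S$ is an \emph{$\alpha$-equilibrium} if $pc_\pi(S)\le\alpha\, br_\pi(S)$ for every $\pi$.

A \emph{dummy} is a player with one strategy. Dummies give the resources prescribed base congestions: the $i$th dummy uses every resource whose base congestion is at least $i$. The number of dummies is then the largest base congestion.

\section{Preliminaries}

Our games simulate the following Boolean processes.

\begin{definition}
A \emph{switching network} of radius $\rho$ has variables $1,\dots,m$. Each variable $v$ has a \emph{rule} $f_v$ and a \emph{direction} $d_v$, both maps $\{0,1\}^m\to\{0,1\}$. The rule depends only on coordinates $u$ with $|u-v|\le\rho$. The direction depends only on coordinates $u$ with $v<u\le v+\rho$. Variable $v$ is \emph{enabled} at $\sigma$ if $f_v(\sigma)\ne\sigma_v$.

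A \emph{run} is a sequence $\sigma^0,\dots,\sigma^T$ such that no variable is enabled at $\sigma^T$ and, for each $t<T$, exactly one variable $v_t$ is enabled at $\sigma^t$, flipping it gives $\sigma^{t+1}$, and $d_{v_t}(\sigma^t)=\sigma^{t+1}_{v_t}$.
\end{definition}

Variables with larger indices will correspond to more expensive players. The condition on directions lets them supply the incentive for each flip.

\begin{lemma}\label{lem:network}
There is an absolute constant $\rho$ for which the following hold.
\begin{enumerate}
\item For each $h\ge1$, some network of radius $\rho$ with $3h$ variables has a run with $T\ge2^h$.
\item Given a network of radius $\rho$ and the first configuration $\sigma^0$ of a run, it is PSPACE-hard to compute $\sigma^T$.
\end{enumerate}
\end{lemma}
\inapp

Fix this $\rho$. In the game, variable $v$ will have a fractional value $p_v\in[0,1]$, so we must extend the rules to fractional points. Let $P(\sigma,\bot)$ be the set of $p\in[0,1]^m$ with $|p_w-\sigma_w|\le1/4$ for all $w$. For a variable $u$ with $d_u(\sigma)\ne\sigma_u$, let
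\[
P(\sigma,u)=\{p\in[0,1]^m:\ |p_u-\sigma_u|\le\tfrac9{10},\quad |p_w-\sigma_w|\le\tfrac14\text{ for }w\ne u\}.
\]
These points describe a flip of $u$ in progress. For a run we put $v_T=\bot$.

For $b\in\{0,1\}$, the \emph{control set} $A_v^b$ consists of the projections, to the coordinates within distance $2\rho$ of $v$, of the following points.
\begin{itemize}
\item \emph{Hold points}: all $p\in P(\sigma,u)$, where $f_v(\sigma)=\sigma_v=b$ and $u\ne v$ (possibly $u=\bot$).
\item \emph{Go points}: those $p\in P(\sigma,v)$, where $f_v(\sigma)=d_v(\sigma)=b\ne\sigma_v$, for which either $|p_v-\sigma_v|\ge3/8$ or
\begin{equation}\label{eq:ready}
p_u=\sigma_u\quad\text{for every $u$ with }0<|u-v|\le\rho\text{ and }d_u(\sigma)=\sigma_u.
\end{equation}
\end{itemize}
Here $\sigma$ ranges over all of $\{0,1\}^m$. Only coordinates within distance $3\rho$ of $v$ matter, so $A_v^b$ is a union of boxes that can be listed by a constant-size enumeration.

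The \emph{drive set} $\tilde A_v^b$ consists of the projections, to the coordinates $v<u\le v+\rho$, of the points within $\ell_\infty$-distance $3/8$ of some $\sigma$ with $d_v(\sigma)=b$.

\begin{lemma}\label{lem:sep}
The sets $A_v^0$ and $A_v^1$ are at $\ell_\infty$-distance at least $1/10$. So are $\tilde A_v^0$ and $\tilde A_v^1$.
\end{lemma}
\inapp

We also need a multiplicative form of Poisson approximation.

\begin{lemma}\label{lem:poisson}
Let $Y$ be a sum of independent Bernoulli variables with parameters at most $q\le1/10$, and suppose that $\mu=\Ex Y$ satisfies $\mu q\le1/10$. Let $\psi\ge0$ be non-increasing on the non-negative integers, and put $\Psi(\mu)=\Ex\,\psi(\mathrm{Poi}(\mu))$. Then
\[
\tfrac14\Psi(\mu)\le\Ex\,\psi(Y)\le4\Psi(\mu)\qquad\text{and}\qquad \Ex\,\psi(Y)\ge\tfrac12\psi(\lfloor2\mu\rfloor).
\]
\end{lemma}
\inapp

\section{Convergence Lower Bounds}\label{sec:lower}

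Let $l,\alpha,\theta,\beta,X$ be as in Result~\ref{res:main}. We convert a switching network into a game in $\cG(l)$.

\subsection{Parameters}

Put $k=4\rho+1$ and $Q=(20k+1)^k$, which are absolute constants. Define
\begin{gather*}
H=\lceil400\,\theta^{-1}\ln(32Q\alpha)\rceil,\qquad B=\lceil K_0\beta\rceil,\qquad g=3B+1,\qquad \bar g=(6\rho+9)B+1,\\
M=\bar g-g+1,\qquad N=20M\bar g,\qquad x_0=X+kN.
\end{gather*}
The absolute constant $K_0$ is chosen so that $B\ge2kH$ and $(1+\theta)^B\ge200\,\alpha kQMN/\theta$. This is possible: with $z=2\alpha/\theta\ge2$, the left side of the second inequality is at least $z^{K_0/2}$ and the right side is $O(K_0^3z^7)$. Since $kN+\bar g=O(\beta^2)$, we can take $K$ so large that \eqref{eq:steep} holds on $[X,x_0+\bar g]$.

Let $L(e)=l(x_0+e)/l(x_0+1)$. Divide $[x_0+1,x_0+\bar g]$ into $6\rho+9$ consecutive blocks of length $B$, with shared endpoints. Let $[Z-B,Z]$ be a block across which $l$ grows by the smallest factor, and let $\Lambda=\lfloor l(Z)/l(Z-B)\rfloor$. Finally put $U=L(g)$ and $E=\Lambda^{6\rho+3}U$. As $l$ grows by a factor of at least $\Lambda$ across every block,
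\begin{equation}\label{eq:par}
\Lambda\ge\frac{100\,\alpha kQMN}{\theta},\qquad \frac{l(Z-B)}{l(Z)}\ge\frac1{2\Lambda},\qquad U\ge\Lambda^3,\qquad L(\bar g)\ge\Lambda^3E.
\end{equation}

Each variable $v$ is represented by a \emph{chain} of teams $0,\dots,M$, each with $N$ players. Every such player has two strategies, called \emph{sides} $0$ and $1$. Let $p_v$ be the fraction of team $M$ of chain $v$ that is on side $1$.

\subsection{Signals}

A signal pushes one player towards a side determined by a few coordinates of $p$.

\begin{lemma}\label{lem:signal}
Let $I$ be a set of at most $k$ chains, and call the members of their teams $M$ the readers. Let $A^0,A^1\subseteq[0,1]^I$ be at $\ell_\infty$-distance at least $1/10$. Let $\pi$ be a chain player who is not a reader, and let $s>0$. One can add at most $2Q3^{kN}$ resources, with latencies proportional to $l$ and used only by $\pi$, the readers and fewer than $Z$ dummies, so that:
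\begin{enumerate}
\item in every state, every player pays at most $2Qs$ for these resources;
\item whenever $(p_u)_{u\in I}\in A^b$, they cost $\pi$ some amount $F\ge s/(4\Lambda)$ on side $1-b$, and at most $F/(2\alpha)$ on side $b$.
\end{enumerate}
\end{lemma}
\inapp

We call these resources a \emph{signal of strength $s$} on $\pi$.

\subsection{Chains}

Costs in chain $v$ are measured in \emph{units} of $\Lambda^{3v}$. That is, all latencies and strengths in the following list are multiplied by $\Lambda^{3v}$. Let $\eta=\theta/(2M)$ and $c_j=2-j\eta\in[1,2]$ for $0\le j<M$.
\begin{itemize}
\item \emph{Links.} For each $0\le j<M$ and $b\in\{0,1\}$ there is a resource with latency $c_j\,l(x)/l(x_0+1)$. It belongs to side $b$ of every player of team $j$ and to side $1-b$ of every player of team $j+1$. It carries $x_0-N$ dummies.
\item \emph{Control.} Each player of team $0$ receives its own signal for $(A_v^0,A_v^1)$, of strength $\Lambda^2U$.
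\item \emph{Drive.} Each player of teams $1,\dots,M$ receives its own signal for $(\tilde A_v^0,\tilde A_v^1)$. The strength is $\Lambda^2$ in teams $1,\dots,M-1$, and $\Lambda^2E$ in team $M$.
\end{itemize}
This completes the game. We say that the control of chain $v$ \emph{is $b$} if $p$ projects into $A_v^b$, and that its drive \emph{is $b$} if $p$ projects into $\tilde A_v^b$.

Fix a chain $v$ and a side $b$. Let $w_j$ be the number of players of team $j$ who are not on side $b$, and let $e_j=w_{j+1}-w_j$. The chain is \emph{intact} if $|e_j|\le\bar g$ for all $j$, a condition that does not depend on $b$. Put $g_j=g+j$, so that $g_{M-1}=\bar g$. The \emph{displacement} of the chain from side $b$ is
\[
D_v^b=\max_{0\le j\le M}\Big(w_j-\sum_{i<j}g_i\Big).
\]
It lies between $w_0$ and $\max_jw_j$. In an intact chain all the $w_j$ are within $M\bar g=N/20$ of $w_M=N|p_v-b|$, and hence
\begin{equation}\label{eq:disp}
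\big|D_v^b-N|p_v-b|\big|\le N/20.
\end{equation}

\begin{lemma}\label{lem:chain}
For every chain $v$ and side $b$:
\begin{enumerate}
\item if the chain is intact, it stays intact after any improving move;
\item if the chain is intact and its control is $b$, no improving move increases $D_v^b$;
\item in an $\alpha$-equilibrium in which its control and drive are both $b$, all its players are on side $b$.
\end{enumerate}
\end{lemma}
\inapp

So the control alone holds a chain in place, while the control and drive together force it across.

\subsection{Simulation}

Given a run $\sigma^0,\dots,\sigma^T$, let $S^0$ be the state in which all players of each chain $v$ are on side $\sigma^0_v$.

\begin{lemma}\label{lem:sim}
Every sequence of improving moves from $S^0$ to an $\alpha$-equilibrium has length at least $T$. At its end, $|p_v-\sigma^T_v|\le1/4$ for all $v$.
\end{lemma}
\inapp

\section{Convergence Upper Bounds}

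In this section $\kappa\ge1$ is a constant. The latencies may differ from resource to resource, provided each satisfies
\begin{equation}\label{eq:mild}
l(x)\le l(x+1)\le(1+\kappa/\sqrt x)\,l(x)\qquad(x\ge1).
\end{equation}
The method of \cite{CFGS11} requires that, in every subgame, equilibria nearly minimize Rosenthal's potential. We verify this through a resource-wise inequality of the form used in \cite{SR20}.

\begin{lemma}\label{lem:stretch}
Let $l$ satisfy \eqref{eq:mild}, let $\varphi(x)=\sum_{i=1}^xl(i)$, and let $\lambda=1+4\kappa e^{2\kappa^2+\kappa}$. With the convention $l(0)=0$, all integers $x,y\ge0$ satisfy
\[
\varphi(x)-x\,l(x)+y\,l(x+1)\le\lambda\varphi(y).
\]
\end{lemma}
\inapp

\begin{lemma}\label{lem:upper}
If all latencies of an $n$-player unweighted game satisfy \eqref{eq:mild}, then from every state some sequence of $O_\kappa(n^{7/2})$ improving best responses ends in a $(4\lambda+1)$-equilibrium.
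\end{lemma}
\inapp

\section{Convergence Time: Functional Characterizations}

\begin{proof}[Proof of Result~\ref{res:main}]
A network with $m$ variables gives a game with $m(M+1)N=O(m\beta^3)$ chain players, at most $x_0+\bar g=X+O(\beta^2)$ dummies, and $m2^{O(\beta^2)}$ resources. Part~1 follows from Lemmas~\ref{lem:network}(1) and~\ref{lem:sim}.

For part~2, all parameters of Section~\ref{sec:lower} are constants. Each coefficient is an integer $\Lambda^{3v}$ times a number from a finite set that does not depend on the network. Every cost comparison in the proof of Lemma~\ref{lem:chain} holds with a margin of at least one unit, and a chain player never pays more than a constant number of units. We may therefore replace the finite set by sufficiently close rationals, once and for all, without affecting Lemmas~\ref{lem:chain} and~\ref{lem:sim}. The game can then be written down in polynomial time. By Lemma~\ref{lem:sim}, rounding $p$ at any reachable $\alpha$-equilibrium gives $\sigma^T$. Now apply Lemma~\ref{lem:network}(2).
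\end{proof}

\begin{theorem}\label{thm:steep}
Every $l\in\cL_{\rm steep}$ is slow. For every such $l$ and every constant $\alpha\ge1$, finding a reachable $\alpha$-equilibrium in $\cG(l)$ is PSPACE-hard.
\end{theorem}
\begin{proof}
Fix $\alpha$ and let $\theta=\sqrt{K/X}\,\ln X$. For all large $X$ we have $\theta\le1$, $\delta_l(x)\ge\theta$ on $[X,2X]$, and $\ln(2\alpha/\theta)\le\ln X$. The last inequality gives $K\beta^2\le X$, so \eqref{eq:steep} holds. Fix one such $X$ and apply Result~\ref{res:main}. The number of players is $O(h)$.
\end{proof}

For $l(x)=2^x$ the coefficients can be removed, so that all resources have the same latency. Scale the rational coefficients to integers with $O(m)$ binary digits. Then replace each resource by one copy for each term $2^i$ in the binary expansion of its coefficient, and give that copy $i$ additional dummies.

\begin{theorem}\label{thm:mild}
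Every $l\in\cL_{\rm mild}$ is fast.
\end{theorem}
\begin{proof}
All positive multiples of $l$ satisfy \eqref{eq:mild} with the same $\kappa$, so Lemma~\ref{lem:upper} applies.
\end{proof}

These two theorems prove Result~\ref{res:classes}. For stretched exponentials, the factor attainable in $\mathrm{poly}(n)$ moves jumps from a constant to $\exp(n^{\Omega(1)})$ as $\gamma$ passes $1/2$.

\begin{theorem}\label{thm:gamma}
Let $l(x)=e^{x^\gamma}$ with $\gamma>1/2$, and let $c=(2\min\{\gamma,1\}-1)/16$. For arbitrarily large $n$, some $n$-player game in $\cG(l)$ with $2^{O(n^{1/4})}$ resources has a state from which every sequence of improving moves to an $\exp(n^c)$-equilibrium has length at least $2^{\sqrt n}$.
\end{theorem}
\begin{proof}
Let $\gamma'=\min\{\gamma,1\}$, $n=X^4$, $\alpha=\exp(n^c)$ and $\theta=\gamma'(3X)^{\gamma'-1}$. On $[X,2X]$ we have $\delta_l(x)\ge(x+1)^\gamma-x^\gamma\ge\theta$. Also $\beta=O(X^{3/4-\gamma'/2})=o(\sqrt X)$, so \eqref{eq:steep} holds for large $X$. Result~\ref{res:main} with $h=X^2$ gives a game with $O(X^{7/2})$ players and $2^{O(X)}$ resources. Add dummies on a new resource to obtain exactly $n$ players.
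\end{proof}

\section{Conclusions}

For latencies $e^{x^\gamma}$ in unweighted games, short selfish paths to constant-factor equilibria are guaranteed exactly when $\gamma\le1/2$. Beyond that point, neither a larger constant factor nor a better order of moves helps in the worst case, although a single player may have a vanishing effect on each latency.

Three questions remain. Is the logarithm in the definition of $\cL_{\rm steep}$ necessary? Does the lower bound hold when strategies are all the paths between two nodes of a network? And for a fixed $l\in\cL_{\rm steep}$, can an algorithm that is not confined to improving moves find an $O(1)$-equilibrium in polynomial time?

\appendix
\section{Appendix}

\begin{proof}[Proof of Lemma~\ref{lem:network}]
(1) We use a counter based on the request--acknowledge signalling of asynchronous circuits (see \cite{Sut89}). It has cells $1,\dots,h$, in this order. Cell $i$ has bits $\bc_i,\bb_i,\ba_i$, in this order, all initially $0$. Write $\bp_i=\ba_i\oplus\bb_i$ and $\bp_{h+1}=1$. The rules are
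\[
\ba_i\leftarrow\bp_{i+1},\qquad \bb_i\leftarrow\ba_i\ \text{ if }\bc_{i-1}=1,\qquad \bc_i\leftarrow\bb_i\ \text{ if }\bc_{i-1}=0.
\]
A bit keeps its value when its condition fails, and both conditions count as true for $i=1$. The directions of $\ba_i,\bb_i,\bc_i$ are $\bp_{i+1},\ba_i,\bb_i$, so every flip follows its direction.

Suppose the cells below $i$ are zero, the three bits of cell $i$ equal $1-b$, and $\bp_{i+1}$ is held at $b$. We claim that cells $1,\dots,i$ perform the following \emph{$i$-pass}, with exactly one of their bits enabled at each step.
\begin{itemize}
\item Bit $\ba_i$ flips, so $\bp_i=1$.
\item An $(i-1)$-pass sets cell $i-1$ to ones. Only its last step changes $\bc_{i-1}$, and this enables $\bb_i$.
\item Bit $\bb_i$ flips, so $\bp_i=0$.
\item An $(i-1)$-pass resets cell $i-1$ to zeros. Only its last step changes $\bc_{i-1}$, and this enables $\bc_i$.
\item Bit $\bc_i$ flips.
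\end{itemize}
Afterwards the bits of cell $i$ equal $b$, the lower cells are zero, and none of these bits is enabled. The claim follows from the rules by induction on $i$, a $0$-pass being empty. The $h$-pass is a run of length $3(2^h-1)\ge2^h$.

(2) Fix a Turing machine that decides a PSPACE-complete language, always halts, moves its head at every step, and stays within the $\nu$ cells of its input. Give each tape cell a bit for each symbol, a head bit for each state, and a busy bit for each state--symbol pair. A transition at cell $i$ is carried out by single flips in the following order: set its busy bit; clear the head bit; if the symbol changes, set the new symbol bit and clear the old one; set the new head bit in the adjacent cell; clear the busy bit.

A non-halting head starts a transition only when its own and the adjacent cells have no busy bit set. While a busy bit is set, the enabled flip is the first unfinished one on its list. In this \emph{tape process} exactly one bit is enabled until the machine halts, and whether a bit is enabled depends only on its own and the adjacent cells. No configuration repeats, so there are $2^{O(\nu)}$ flips.

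Put the bits of tape cell $i$ into counter cell $i$, before $\bc_i$, and give them the direction $\bp_i$. In the combined network, a tape bit of cell $i$ is enabled when three conditions hold: it is enabled in the tape process, its new value would be $\bp_i$, and $\bb_i$ or $\bc_i$ is enabled in the counter. While such a tape bit is enabled, $\bb_i$ and $\bc_i$ are disabled. The result is a run of a network whose radius is an absolute constant.

During a $\nu$-pass, for every $i\le\nu$, the counter enables $\bb_i$ with $\bp_i=1$ and enables $\bc_i$ with $\bp_i=0$. So each $\nu$-pass includes a tape flip unless the machine has halted. There are $2^{h-\nu}$ such passes. For a suitable $h=O(\nu)$, the final configuration therefore shows the halting state of the machine.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sep}]
Two configurations with different values of $d_v$ differ in a coordinate retained by the drive sets. So these sets are at distance at least $1/4$.

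For the control sets, suppose that $p\in P(\sigma,u)$ gives a point of $A_v^b$, that $p'\in P(\sigma',u')$ gives a point of $A_v^{1-b}$, and that $|p_w-p'_w|<1/10$ whenever $|w-v|\le2\rho$. Since $\frac14+\frac14+\frac1{10}<1$,
\begin{equation}\label{eq:agree}
\sigma_w=\sigma'_w\qquad\text{whenever }|w-v|\le2\rho\text{ and }w\notin\{u,u'\}.
\end{equation}
If both points are hold points, \eqref{eq:agree} gives $b=\sigma_v=\sigma'_v=1-b$. If both are go points, it gives $b=d_v(\sigma)=d_v(\sigma')=1-b$. Both are impossible.

By symmetry, the remaining case is that $p$ is a go point and $p'$ a hold point. Then $u=v$ and $\sigma_v=\sigma'_v=1-b$, while $f_v(\sigma)\ne f_v(\sigma')$. By \eqref{eq:agree}, $u'$ must be a variable with $0<|u'-v|\le\rho$ and $\sigma_{u'}\ne\sigma'_{u'}$. The configurations agree on every coordinate on which $d_{u'}$ depends, so
\[
d_{u'}(\sigma)=d_{u'}(\sigma')=1-\sigma'_{u'}=\sigma_{u'}.
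\]
Also $|p_v-\sigma_v|<\frac14+\frac1{10}<\frac38$. Hence \eqref{eq:ready} holds, and $p_{u'}=\sigma_{u'}=1-\sigma'_{u'}$. But $|p'_{u'}-\sigma'_{u'}|\le9/10$, so $|p_{u'}-p'_{u'}|\ge1/10$, a contradiction.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:poisson}]
We may assume $\mu>0$. Let $q_i$ be the Bernoulli parameters and $s_j$ their $j$th elementary symmetric polynomial. For $j\le2\mu$, choosing $j$ distinct indices one at a time gives
\[
\mu^j\ \ge\ j!\,s_j\ \ge\ \prod_{i=0}^{j-1}(\mu-iq)\ \ge\ \mu^j(1-2\mu q).
\]
From $e^{-q_i-q_i^2}\le1-q_i\le e^{-q_i}$ we get $s_je^{-\mu-\mu q}\le\Pr[Y=j]\le s_je^{-\mu+jq}$. So for $j\le2\mu$, the probability $\Pr[Y=j]$ is within a factor $2$ of $e^{-\mu}\mu^j/j!$.

Let $Y'$ be any non-negative integer variable with mean $\mu$. By Markov's inequality and the monotonicity of $\psi$,
\[
\Ex[\psi(Y');\,Y'>2\mu]\ \le\ \tfrac12\psi(\lfloor2\mu\rfloor)\ \le\ \Ex[\psi(Y');\,Y'\le2\mu].
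\]
This proves the second assertion. It also shows that the values $j\le2\mu$ contribute at least half of $\Ex\,\psi(Y')$. Applying this to $Y$ and to $\mathrm{Poi}(\mu)$ proves the first.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:signal}]
Consider the grid of mesh $1/(20k)$ in $[0,1]^I$, which has at most $Q$ points. Let $\hat A^b$ be the set of grid points within $\ell_\infty$-distance $1/(40k)$ of $A^b$.

For each $b$ and each $a\in\hat A^b$, consider the following random marking. Independently, each reader from chain $u$ is marked $0$ with probability $H(1-a_u)^2/N$, marked $1$ with probability $Ha_u^2/N$, and otherwise left unmarked. For \emph{every} outcome $\omega$ of positive probability, create a resource with latency $s\Pr[\omega]\,l(x)/l(Z)$. Put it in side $1-b$ of $\pi$ and in the marked side of each marked reader. Add dummies so that its congestion is $Z$ when all these players use it. This is possible because $Z>kN$. The game is deterministic; the probabilities serve only as coefficients.

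Congestions never exceed $Z$, so the resources of one grid point have total latency at most $s$. This proves (1).

Fix a state, and let $Y_a$ be the number of marked readers who are not on their marked side. It is a sum of independent Bernoulli variables with parameters at most $H/N$. Its mean is a quadratic score in the sense of \cite{Bri50}:
\begin{equation}\label{eq:score}
\mu_a=H\sum_{u\in I}\big((1-a_u)^2p_u+a_u^2(1-p_u)\big)=H\sum_{u\in I}p_u(1-p_u)+H\|p-a\|_2^2,
\end{equation}
where $p$ is restricted to $I$. We have $\mu_a\le kH\le B/2$ and $N\ge20B^2$, so Lemma~\ref{lem:poisson} applies.

Let $\psi(j)=l(Z-j)/l(Z)$ for $0\le j\le kN$, and $\psi(j)=0$ for larger $j$. The resources of $a$ cost $\pi$ exactly $s\,\Ex\,\psi(Y_a)$ when $\pi$ uses them. Since $X\le Z-kN$ and $Z\le x_0+\bar g$, condition \eqref{eq:steep} gives $\psi(j+i)\le(1+\theta)^{-i}\psi(j)$ for all $i,j\ge0$. Adding an independent Poisson variable of mean $y\ge0$ therefore gives
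\begin{equation}\label{eq:decay}
\Psi(\mu+y)\le e^{-y\theta/(1+\theta)}\Psi(\mu)\le e^{-y\theta/2}\Psi(\mu).
\end{equation}

Now let $p\in A^b$, and let $a$ be a nearest grid point. Then $a\in\hat A^b$ and $\|p-a\|_2\le1/40$. By Lemma~\ref{lem:poisson} and \eqref{eq:par}, the cost $F$ of side $1-b$ satisfies
\[
F\ge s\,\Ex\,\psi(Y_a)\ge s\psi(B)/2\ge s/(4\Lambda).
\]
Every $a'\in\hat A^{1-b}$ has $\|p-a'\|_2\ge3/40$, so $\mu_{a'}\ge\mu_a+H/200$ by \eqref{eq:score}. Lemma~\ref{lem:poisson} and \eqref{eq:decay} give
\[
s\,\Ex\,\psi(Y_{a'})\le16e^{-\theta H/400}\,s\,\Ex\,\psi(Y_a)\le\frac{F}{2Q\alpha}.
\]
Summing over the at most $Q$ points $a'$ proves (2).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:chain}]
All costs are in the units of chain $v$.

\emph{Signal costs.} A player of team $M$ is a reader for the drive signals of at most $\rho$ chains, all of smaller index, and for the control signals of at most $k$ chains, of index at most $v+2\rho$. By Lemma~\ref{lem:signal}(1) and \eqref{eq:par}, in every state it pays as a reader at most
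\[
\rho MN\cdot2Q\Lambda^2E\cdot\Lambda^{-3}+kN\cdot2Q\Lambda^2U\cdot\Lambda^{6\rho}\le E.
\]
Players of other teams are not readers. So every player of the chain pays at most $3Q\Lambda^2E$ for signals, and a player of teams $1,\dots,M-1$ pays at most $2Q\Lambda^2$.

\emph{Link costs.} Define $w_j$ and $e_j$ with respect to the side that the moving player leaves. The two links between teams $j$ and $j+1$ have congestions $x_0+e_j$ and $x_0-e_j$. Put $c_{-1}=c_M=0$ and omit the corresponding terms. A moving player of team $j$ has link costs
\begin{equation}\label{eq:links}
\text{before: }\ c_jL(e_j)+c_{j-1}L(-e_{j-1}),\qquad
\text{after: }\ c_jL(1-e_j)+c_{j-1}L(1+e_{j-1}).
\end{equation}
The move raises $e_{j-1}$ by one and lowers $e_j$ by one. Note that $L(e)\le1$ for $e\le1$.

(1) The move can break an intact chain only if $e_{j-1}=\bar g$ or $e_j=-\bar g$. Let $c\in[1,2]$ be the coefficient of the link concerned. The player's link cost after the move is at least $cL(\bar g+1)\ge(c+\theta)L(\bar g)$. Before the move it is at most $2+(c+\eta)L(\bar g)$. By \eqref{eq:par} it rises by at least
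\[
\tfrac\theta2L(\bar g)-2\ \ge\ 50Q\Lambda^2E-2.
\]
This exceeds any saving on signals, so the move is not improving.

(2) Only a player who leaves side $b$, and whose team $j$ attains the maximum in $D_v^b$, can increase $D_v^b$. For such a team, $e_{j-1}\ge g_{j-1}$ if $j>0$, and $e_j\le g_j$ if $j<M$.

If $j=M$, then $e_{M-1}=\bar g$, and the move is not improving by (1).

If $0<j<M$, the link cost after the move is at least $c_{j-1}L(g_{j-1}+1)=(c_j+\eta)L(g_j)$. Before the move it is at most $c_jL(g_j)+2$. It rises by at least $\eta U-2\ge50Q\Lambda^2-2$, which exceeds any saving on signals.

If $j=0$, the control signal charges some $F\ge\Lambda U/4$ after the move. The player's whole cost before the move is at most $2U+F/2<F$.

(3) Suppose that some player is on side $1-b$. Choose a team $j$ with the most players on that side, and one such player. With $w$ and $e$ defined with respect to side $1-b$, the number $w_j$ is minimal. So $e_j\ge0$ and $e_{j-1}\le0$ where these are defined. By \eqref{eq:links}, the player's link cost after moving to side $b$ is at most $4$.

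Its own signal now charges it some $F$, and would charge at most $F/(2\alpha)$ after the move. If $j<M$, then $F\ge\Lambda/4$ and the new cost is at most $F/(2\alpha)+4$. If $j=M$, then $F\ge\Lambda E/4$ and the new cost is at most $F/(2\alpha)+4+E$. Since $\Lambda\ge100\alpha$, the new cost is below $F/\alpha$ in both cases. So the state is not an $\alpha$-equilibrium.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sim}]
Say that a state is \emph{at stage $t$} if
\begin{itemize}
\item every chain is intact;
\item $D_v^{\sigma^t_v}\le N/5$ for every $v\ne v_t$;
\item $|p_{v_t}-\sigma^t_{v_t}|\le9/10$, in case $t<T$.
\end{itemize}
The state $S^0$ is at stage $0$. At stage $t$, \eqref{eq:disp} gives $p\in P(\sigma^t,v_t)$. No $v\ne v_t$ is enabled at $\sigma^t$, so $p$ is a hold point for each such $v$, and the control of chain $v$ is $\sigma^t_v$.

We first show that an improving move from stage $t$ leads to stage $t$ or $t+1$. By Lemma~\ref{lem:chain}(1) and (2), the first two conditions survive the move. If the third fails, then $|p_{v_t}-\sigma^{t+1}_{v_t}|<1/10$. By \eqref{eq:disp}, every chain $v$, including $v_t$, now has $D_v^{\sigma_v^{t+1}}\le N/5$. Hence $p$ is within $1/4$ of $\sigma^{t+1}$ in every coordinate, and the new state is at stage $t+1$.

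It remains to show that a state at a stage $t<T$ is not an $\alpha$-equilibrium. Suppose it is, and write $\sigma=\sigma^t$, $v=v_t$ and $b=1-\sigma_v$. All coordinates of $p$ other than $p_v$ are within $1/4$ of $\sigma$, so the drive of chain $v$ is $d_v(\sigma)=b$.

We claim that $p$ is a go point for $v$. This is immediate if $|p_v-\sigma_v|\ge3/8$. Otherwise $p$ is within $3/8$ of $\sigma$, so each chain $u\ne v$ has drive $d_u(\sigma)$ and control $\sigma_u$. Whenever these are equal, Lemma~\ref{lem:chain}(3) gives $p_u=\sigma_u$. Thus \eqref{eq:ready} holds, which proves the claim.

The control and drive of chain $v$ are therefore both $b$. Lemma~\ref{lem:chain}(3) gives $p_v=b$, which contradicts $|p_v-\sigma_v|\le9/10$.

So the sequence ends at stage $T$, where $p\in P(\sigma^T,\bot)$, and it has at least $T$ moves.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:stretch}]
For $y=0$ the left side is non-positive, so let $y\ge1$. The interval $[y-\sqrt y/2,\,y]$ contains at least $\sqrt y/2$ integers $i$. Each has $i\ge y/2$, so $l(y)\le e^\kappa l(i)$ by \eqref{eq:mild}. Hence $\sqrt y\,l(y)\le2e^\kappa\varphi(y)$.

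Let $s=\lceil\kappa\sqrt y\rceil\le2\kappa\sqrt y$. Then $l(y+s)\le e^{2\kappa^2}l(y)$, and so $s\,l(y+s)\le(\lambda-1)\varphi(y)$. It suffices to bound the left side by $\varphi(y)+s\,l(y+s)$.

If $x<y$, the left side equals
\[
\varphi(x)+(y-x)\,l(x+1)+x\big(l(x+1)-l(x)\big)\ \le\ \varphi(y)+\kappa\sqrt y\,l(y).
\]
If $x\ge y$, it equals
\[
\varphi(y)-\sum_{i=y+1}^x\big(l(x)-l(i)\big)+y\big(l(x+1)-l(x)\big),
\]
and the last term is at most $s\,l(x)$. This is enough when $x\le y+s$. When $x>y+s$, the subtracted sum is at least $s\,(l(x)-l(y+s))$, which again gives the bound.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:upper}]
The phase structure and the last-move argument are those of \cite{CFGS11,CFGS15}. Call $pc_\pi-br_\pi$ the \emph{regret} of $\pi$. For a set $\Gamma$ of players, let $\Phi_\Gamma(S)$ be Rosenthal's potential $\sum_r\sum_{i\le C_r(S)}l_r(i)$, minus its value with the players of $\Gamma$ removed. A move by a member of $\Gamma$ lowers $\Phi_\Gamma$ by exactly the mover's gain.

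Shifting the argument of a latency upwards preserves \eqref{eq:mild}. Apply Lemma~\ref{lem:stretch} to each resource, shifted by its congestion from players outside $\Gamma$, and sum. For states $S,S'$ that agree outside $\Gamma$ this gives
\begin{equation}\label{eq:sub}
\Phi_\Gamma(S)\le\lambda\Phi_\Gamma(S')+\sum_{\pi\in\Gamma}\big(pc_\pi(S)-br_\pi(S)\big).
\end{equation}

\emph{The schedule.} First, each player in turn switches to a best response if it is not playing one. Let $\tau_0$ be the largest cost afterwards. Put $q=20(1+\kappa)\lambda n$ and $\tau_t=\tau_0q^{-t}$, and declare all players active. In phase $t=0,1,\dots$, as long as some active player $\pi$ has regret above $\tau_{t+1}$ and satisfies $br_\pi\le\tau_t$ or $pc_\pi>2\lambda\,br_\pi$, one such player makes a best response. At the end of the phase, every active player with $br_\pi>\tau_t$ is frozen permanently.

A player has $pc_\pi\le2\lambda\,br_\pi$ when it is frozen. Every player active at the start of phase $t$ has regret at most $\tau_t$.

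\emph{One phase.} Let $\Gamma$ be the set of players who move in phase $t$. Let $S,S'$ be the first and last states of the phase, and let $W=\Phi_\Gamma(S)-\Phi_\Gamma(S')$ be the total gain. Insert the members of $\Gamma$ with their final strategies, in the order of their last moves. This shows that $\Phi_\Gamma(S')$ is at most the sum of their costs just after those moves. Each such cost is at most $\tau_t$, or at most $1/(2\lambda-1)$ times the gain of that move. Therefore
\[
\Phi_\Gamma(S')\le n\tau_t+\frac W{2\lambda-1}.
\]
By \eqref{eq:sub}, $W\le(\lambda-1)\Phi_\Gamma(S')+n\tau_t\le\lambda n\tau_t+W/2$. It follows that $W\le2\lambda n\tau_t$ and $\Phi_\Gamma(S')\le\Phi_\Gamma(S)\le5\lambda n\tau_t$. The phase has at most $W/\tau_{t+1}=O_\kappa(n^2)$ moves.

\emph{The approximation factor.} Consider a resource whose congestion differs between $S$ and $S'$. In the state where the congestion is larger, its latency is a term of $\Phi_\Gamma$. One more user raises that latency by a factor of at most $1+\kappa$. So for a player outside $\Gamma$, phase $t$ changes the cost of any fixed strategy by at most $5(1+\kappa)\lambda n\tau_t$.

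For a player frozen in phase $t$, these changes add up over all later phases to at most $\tau_t/2$. If its best-response cost was $y>\tau_t$ when it was frozen, its final cost is at most $2\lambda y+y/2$ and its final best-response cost is at least $y/2$. The ratio is at most $4\lambda+1$.

\emph{The number of phases.} Let $o_\pi=\min_{s\in\mathcal S_\pi}\sum_{r\in s}l_r(1)>0$. We always have $br_\pi\ge o_\pi$, so every player is eventually frozen. By \eqref{eq:mild}, $l_r(n)\le\Delta\, l_r(1)$ with $\Delta=e^{2\kappa\sqrt n}$. After the opening round each player uses a strategy that was once a best response, so $pc_\pi\le\Delta^2o_\pi$.

If $\pi$ moves in a phase $t\ge1$, then $o_\pi\le\tau_{t-1}$ and $\tau_{t+1}<\Delta^2o_\pi$. Hence each player moves in $O_\kappa(\sqrt n)$ phases. Only $O_\kappa(n^{3/2})$ phases contain moves, and the total number of moves is $O_\kappa(n^{7/2})$.
\end{proof}

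\end{document}
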